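# A Time–Memory Law for Numerically Reliable Arithmetic Circuits That Diagnose Multiple Diseases

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickscore computes the probability of $m$ positive findings in a two-layer noisy-OR network from a sum of $2^m$ terms, using three registers. When that probability is small, cancellation destroys the answer. We determine the cost of removing this defect while keeping nearly the same speed. Our results concern straight-line programs of additions, subtractions, and multiplications in the standard model of rounding. Such a program is *reliable* if, at some fixed precision, it is correct within some fixed factor for all values of the network's probabilities. For small $\varepsilon$, we construct networks of bounded degree on which every reliable program with memory $(2-\varepsilon)^m$ needs time at least $(2+\varepsilon^2/3-o(\varepsilon^2))^m$. The bound uses no complexity assumption. An algorithm that achieves any fixed relative error on every network shows that the constant $1/3$ is optimal.

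## 1 Introduction

A fast formula for a probability is useful only if it survives rounding. The quickscore algorithm (Heckerman, 1989) illustrates the difficulty. It made exact diagnosis with hundreds of diseases feasible, because its cost is exponential only in the number $m$ of positive findings. However, it obtains a very small probability by adding and subtracting large terms. Heckerman reports that 19 digits typically cease to suffice beyond 15 positive findings.

A dynamic program over the subsets of the findings avoids subtraction and is about as fast. Unfortunately, it stores $2^m$ numbers, whereas quickscore stores three. We might hope that another arrangement of the arithmetic combines the advantages of the two methods.

In this paper, I show that no arrangement without division or branching does so, if it must be accurate for all values of the probabilities. On fully connected networks in which the ratio of diseases to findings tends to infinity, time $2^{m+o(m)}$ forces memory $2^{m-o(m)}$. I also find the exact rate at which time can be exchanged for memory near this point. Up to a factor linear in the number of diseases, the best worst-case time with memory $(2-\varepsilon)^m$ is

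$$\left(2+\frac{\varepsilon^2}{3}+o(\varepsilon^2)\right)^m \qquad (\varepsilon\to0).$$

## 2 The Model

There are $n$ marginally independent diseases, and $m$ findings that are observed to be present. Disease $i$ is present with probability $y_i$. If present, it causes finding $j$ with probability $x_{ij}$, independently of all else. Where the network has no arc, $x_{ij}=0$. We call the $y_i$ and the remaining $x_{ij}$ the *parameters*. Quickscore computes the probability $Z$ that every finding is caused from the identity

$$Z=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\prod_{i=1}^n\Big(1-y_i+y_i\prod_{j\in S}(1-x_{ij})\Big). \tag{1}$$

It obtains a posterior probability from the ratio of two such quantities.

A *program* for a given network is a sequence of instructions

$$v_t=(a\circ a')(1+\delta_t),\qquad t=1,\dots,T,$$

where $\circ$ is $+$, $-$, or $\times$, and $\delta_t$ is the rounding error. Each operand is either an earlier value or an affine function of the parameters, supplied exactly and at no cost. The output is $v_T$, and the *time* is $T$. An instruction is *live* after step $t$ if it has been executed and its value is used by an instruction later than $t$. The *memory* $W$ is the largest number of instructions that are live at once. Equation 1 gives a program with $T=O(nm2^m)$ and $W\le3$.

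A program is *reliable* if there are $u>0$ and $K\ge1$ such that

$$Z/K\le v_T\le KZ$$

for all parameters in $(0,1)$ and all errors $|\delta_t|\le u$. By continuity, the same holds for parameters in $[0,1]$. Both $u$ and $K$ may depend on the program in any way.

All logarithms and entropies below are natural. The formula in the introduction follows from the next two theorems on setting $2-\varepsilon=2e^{-s}$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every sufficiently small $s>0$. There are an integer $b$ and, for each large multiple $m$ of $b$, a network with $m$ findings, whose degrees and ratio $n/m$ are bounded in terms of $s$, on which every reliable program satisfies:*

*(a) $T\ge \frac14\,2^m e^{-s^3m}$;*

*(b) if $W\le 2^me^{-sm}$, then $T\ge 2^m\exp\big((\tfrac23s^2-Cs^{7/3})m\big)$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every sufficiently small $s>0$, every $\eta\in(0,1)$, and all $m$ large in terms of $s$ and $\eta$, every network has a reliable program with*

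$$W\le2^me^{-sm},\qquad T\le n\,2^m\exp\big((\tfrac23s^2+Cs^3)m\big).$$

*With rounding errors at most $u<1$, its output is within a factor $(1\pm\eta)(1\pm u)^{O(nm)}$ of $Z$.*

Once the network and the observed findings are fixed, variable elimination, recursive conditioning (Darwiche, 2000), and compiled arithmetic circuits (Chavira et al., 2005) are all programs in this sense. Reliability is essential to Theorem 1. On networks of bounded degree, the algorithm of Gaspers (2026) computes $Z$ with $2^{o(m)}$ ring operations in polynomial space.

Several ingredients of this work have appeared before. Miller (1975) showed that a stability requirement can raise arithmetic complexity. Our rounding model, and the use of inputs at which the answer vanishes, follow Demmel et al. (2005). The exchange of subtrees in Section 3 is standard for monotone circuits (Jerrum and Snir, 1982; Jukna, 2022). Hong and Kung (1981) studied limited memory by cutting a computation into intervals.

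The closest earlier work concerns time–memory tradeoffs for dynamic programming over subsets (Koivisto and Parviainen, 2010). Ameli et al. (2026) and Dallant and Kozma (2026) run the dynamic program on many relabelings of a small family of sets. Andoni et al. (2026) give an entropy formulation of that scheme, and show that its best time–memory product has a base between 3.1818 and 3.18184. The algorithm behind Theorem 2 is an instance of their scheme. The lower bounds in those papers hold within the scheme, whereas Theorem 1 holds for every reliable program.

## 3 Reliable Programs and Explanations

Let us begin with one disease and one finding. Quickscore computes $1-(1-y+y(1-x))$. When $x=0$, the finding is impossible, but the program can return a rounding residue instead of zero. A reliable program can never do so, and this fact constrains its structure.

An *explanation* $\sigma$ assigns to each finding $j$ a parent $\sigma(j)$. Its monomial is

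$$M_\sigma=\prod_j x_{\sigma(j)j}\prod_{i\text{ used by }\sigma}y_i .$$

We first normalize the program. We replace $a-a$ by $0+0$, and $a+a$ by $2\times a$. We write a sum or difference of two affine operands as one affine operand plus $0$. No value changes, and neither $T$ nor $W$ increases.

Next, we associate with each operand $a$ a set of monomials $\mathcal M(a)$. For an affine function, these are its monomials with nonzero coefficients. For a sum or difference, we take the union of the two sets. For a product, we take all pairwise products. Thus, $\mathcal M$ ignores cancellation.

**Lemma 1.** *In a reliable program, every member of $\mathcal M(v_T)$ is divisible by some $M_\sigma$, and every $M_\sigma$ belongs to $\mathcal M(v_T)$.*

*Proof.* Choose a set $A$ of parameters, and set all others to zero. We claim that an operand $a$ is then a nonzero polynomial in $A$ and the rounding errors if and only if some member of $\mathcal M(a)$ uses only parameters from $A$.

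The claim is clear for affine functions, and it passes to products. In a sum or difference that involves a computed value, let $v_t$ be the latest computed operand. It is $1+\delta_t$ times a polynomial free of $\delta_t$, and the other operand is also free of $\delta_t$. Hence the result vanishes identically only if both operands do. The claim follows by induction.

If $A$ does not contain all the variables of any $M_\sigma$, then $Z=0$. Reliability makes $v_T$ vanish on a box with nonempty interior, and therefore identically. The claim now gives the first assertion.

For the second, let $A$ consist of the variables of $M_\sigma$, so that $Z=M_\sigma$. Set all errors to zero. By the first assertion, $v_T=M_\sigma Q$ for a polynomial $Q$. Since $Q\ge1/K$ on the open cube, $Q(0)\ne0$. Thus $M_\sigma$ occurs in $v_T$, and so in $\mathcal M(v_T)$. ∎

For each $\sigma$, we fix one *tree* that derives $M_\sigma$. Its nodes are labeled by instructions, with $T$ at the root. A sum or difference uses one of its operands, and a product uses both. A computed operand becomes a child. From an affine operand, the node reads one parameter or the monomial $1$.

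Each variable of $M_\sigma$ is read exactly once. We *place* finding $j$ at the node that reads $x_{\sigma(j)j}$. A node holds at most two findings and has at most three neighbors. Labels increase toward the root.

**Lemma 2.** *Suppose that instruction $t$ labels a node in the tree of $\sigma$ and a node in the tree of $\sigma'$. Then the subtrees at these nodes hold the same set $S(t)$ of findings. If $\sigma$ assigns one disease to findings both inside and outside $S(t)$, then $\sigma'$ also uses that disease.*

*Proof.* Let the subtrees derive the monomials $P$ and $P'$. Exchanging them shows that $N=M_\sigma P'/P$ and $N'=M_{\sigma'}P/P'$ belong to $\mathcal M(v_T)$. By Lemma 1, each contains an $x$-variable for every finding. Hence the two sets of findings contain each other.

It follows that $N$ and $N'$ each have exactly one $x$-variable per finding. By Lemma 1, whenever either contains $x_{ij}$, it also contains $y_i$. A disease $i$ that $\sigma$ uses on both sides has an $x$-variable in both $N$ and $N'$. Therefore $y_i^2$ divides $NN'=M_\sigma M_{\sigma'}$, and $y_i$ divides $M_{\sigma'}$. ∎

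## 4 A Hard Network

From now on, $s$ is small, $m$ is large in terms of $s$, and constants in $O(\cdot)$ are absolute. In proving Theorem 1, we may assume that $T\le2^me^{s^2m}\le4^m$. Put

$$q=\lceil s^{-1/2}\rceil,\quad r=q+1,\quad b=\lceil4r^2/s^3\rceil,\quad k=m/b,\quad R=16^{b^2}.$$

For even $D\ge4$ and all large $k$, there is a $D$-regular graph on $k$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{D-1}+1$ (Friedman, 2008). We take $D=10b^4$. The nontrivial eigenvalues of the random-walk matrix then have absolute value at most $b^{-2}$.

At each vertex, we put $b$ findings and a *family* of $R$ diseases. The parents of a finding are all diseases at the neighbors of its vertex. This network has the degrees and size stated in Theorem 1.

For a set $A$ of families, let $f_j(A)$ be the fraction of the parent families of finding $j$ that lie in $A$. For every set $S$ of findings,

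$$\sum_{j\in S}f_j(A)\le\frac{|S||A|}{k}+\frac m{b^2}. \tag{2}$$

This is the usual expander mixing bound. It follows from the eigenvalue bound, because the indicator of $A$ has norm at most $\sqrt k$, and the vector that counts members of $S$ at each vertex has norm at most $b\sqrt k$.

We now draw a random explanation $\sigma$. Each family chooses a representative disease. Each finding chooses a parent family and is assigned to its representative. All choices are uniform and independent.

A set of findings *splits* a family if that family is chosen by findings both inside and outside the set. We call $\sigma$ *typical* if every set $S(t)$ in its tree splits at most $k/b$ families. Deleting edges from the tree partitions the findings according to their components. For a partition $P$ whose cells hold fractions $\pi_c$ of the findings, we write $H(P)=-\sum_c\pi_c\ln\pi_c$.

**Lemma 3.** *The explanation $\sigma$ is typical with probability at least $1-2^{-m}$. For each fixed partition $P$, the probability that $\sigma$ is typical, and that deleting some $q$ or fewer edges of its tree yields $P$, is at most $e^{-m(H(P)-s^3)}$.*

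*Proof.* For each instruction $t$ that can occur, fix one explanation $\sigma'$ in the support of our distribution whose tree contains $t$. It uses at most one disease per family. By Lemma 2, if $t$ occurs in the tree of $\sigma$ and $S(t)$ splits a family, then that family's representative is the disease used by $\sigma'$. A union bound over instructions and sets of families bounds the probability that $\sigma$ is not typical by

$$T\,2^kR^{-k/b}\le4^m2^m16^{-m}=2^{-m}.$$

Now suppose that the second event occurs. Then $P$ has at most $r$ cells, and at most $rk/b$ families are chosen from more than one cell. Mark these families as free. Mark every other family with a cell containing all findings that chose it. There are at most $(r+1)^k\le e^{rk}$ such markings.

Fix one marking. Let $A_c$ consist of the families that are free or marked $c$, so that $\sum_c|A_c|/k\le1+r^2/b$. Let $c(j)$ be the cell of finding $j$. The choices of the findings agree with the marking with probability $\prod_jf_j(A_{c(j)})$. By the inequality of arithmetic and geometric means and Equation 2,

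$$\prod_j\frac{f_j(A_{c(j)})}{\pi_{c(j)}+1/b}\le\left(\sum_c\frac{\pi_c|A_c|/k+b^{-2}}{\pi_c+1/b}\right)^m\le\left(1+\frac{r^2+r}{b}\right)^m\le e^{(r^2+r)k}.$$

Also,

$$\prod_j(\pi_{c(j)}+1/b)=e^{-mH(P)}\prod_c\Big(1+\frac1{b\pi_c}\Big)^{m\pi_c}\le e^{-mH(P)+rk}.$$

We sum over the markings and use $(r^2+3r)k\le s^3m$. ∎

The *local partition* at a node results from deleting the edges at that node. By Lemma 2, it is determined by the instruction and the choice of operand. Thus, at most $2T$ local partitions occur among all trees.

Every tree has a *centroid*: a node none of whose branches holds more than $m/2$ findings. Here, a branch is a component left by removing the node. The local partition at a centroid has entropy at least $\ln2$. Lemma 3 therefore gives

$$\tfrac12\le2T\,e^{-m(\ln2-s^3)},$$

which proves part (a) of Theorem 1.

## 5 The Lower Bound

The idea for part (b) is as follows. If memory is short, then the time at which the program handles a set of about $m/2$ findings reveals information about that set. As the set grows, some of this information ceases to be useful, and work is repeated. The next lemma measures the loss. It is a strong data-processing inequality in the sense of Ahlswede and Gács (1976).

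**Lemma 4.** *Let $X$ take values in $\{0,\dots,q\}$, and let $X_l$ be the indicator of $X<l$. Suppose that*

$$a_l:=\Pr(X<l)=\tfrac12-s+\frac{2sl}{q}+O(s^2),\qquad l=1,\dots,q. \tag{3}$$

*Then, for every discrete random variable $U$,*

$$\frac1q\sum_{l=1}^qI(U;X_l)\le(1-\lambda)\,I(U;X),\qquad\text{where }\lambda=\tfrac43s-O(s^{4/3}).$$

*Proof.* Let $\pi$ be the distribution of $X$. Then $\pi_0$ and $\pi_q$ are $\frac12+O(s)$, and every other $\pi_c$ is $(2s/q)(1+O(s^{1/2}))$.

For a nonnegative vector $g$ and a set $A$ of labels, let $\bar g$ be the $\pi$-weighted mean of $g$ on $A$. Define

$$\mathrm{Ent}_A(g)=\sum_{c\in A}\pi_c\,d(g_c,\bar g),\qquad d(w,z)=w\ln(w/z)-w+z.$$

We have $d(w,z)\ge(\sqrt w-\sqrt z)^2$. We also use two standard variational formulas (Boucheron et al., 2013, Chapter 4):

$$\mathrm{Ent}_A(g)=\inf_{z>0}\sum_{c\in A}\pi_c\,d(g_c,z)=\sup\Big\{\sum_{c\in A}\pi_cg_c\psi_c:\ \sum_{c\in A}\pi_c(e^{\psi_c}-1)\le0\Big\}. \tag{4}$$

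We omit the subscript when $A$ contains all labels. Let

$$V_l=\mathrm{Ent}_{\{c<l\}}(g)+\mathrm{Ent}_{\{c\ge l\}}(g),\qquad V=\frac1q\sum_lV_l.$$

When $g_c=\Pr(X=c\mid U)/\pi_c$, the expectation of $\mathrm{Ent}(g)$ is $I(U;X)$, and that of $V_l$ is $I(U;X)-I(U;X_l)$. It therefore suffices to prove $V\ge\lambda\,\mathrm{Ent}(g)$ for every $g$.

Put $\Delta=|\sqrt{g_0}-\sqrt{g_q}|$. We first show that

$$V\ge\tfrac23s\,\big(1-O(s^{1/3})\big)\Delta^2. \tag{5}$$

We may assume that $\Delta>0$. By the supremum in Equation 4, $V$ is subadditive in $g$, and it vanishes on constants. Thus, adding $s^{2/3}(g_0+g_q)$ to every entry does not increase $V$. It divides $\Delta=|g_0-g_q|/(\sqrt{g_0}+\sqrt{g_q})$ by at most $1+2s^{1/3}$. We may therefore also assume that $\rho=g_q/g_0$ and $1/\rho$ are at most $2s^{-2/3}$.

Write $\tau_c=c/q$, and set

$$E_l=\sum_{0<c<l}\pi_c(\rho^{\tau_c}-1),\qquad E'_l=\sum_{l\le c<q}\pi_c(\rho^{\tau_c-1}-1).$$

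Both quantities are $O(s^{1/3})$. To bound $V_l$ from below, we substitute in Equation 4

$$\psi_0=\ln(1-E_l/\pi_0),\qquad \psi_c=\tau_c\ln\rho\quad(0<c<l),$$

$$\psi_q=\ln(1-E'_l/\pi_q),\qquad \psi_c=(\tau_c-1)\ln\rho\quad(l\le c<q).$$

The constraint holds with equality on each of the two sets. Since

$$g_0E_l^2\le9s^2g_0(\rho-1)^2=9s^2(1+\sqrt\rho)^2\Delta^2=O(s^{4/3})\Delta^2,$$

label $0$ contributes $-g_0E_l-O(s^{4/3})\Delta^2$. Similarly, label $q$ contributes $-g_qE_l'-O(s^{4/3})\Delta^2$.

An interior label $c$ satisfies $c<l$ for a fraction $1-\tau_c$ of the indices $l$. Hence its terms $\pi_cg_c\psi_c$ average to zero. We are left with

$$V\ge\sum_{0<c<q}\pi_cG(\tau_c)-O(s^{4/3})\Delta^2,\qquad G(\tau)=(1-\tau)g_0+\tau g_q-g_0^{1-\tau}g_q^{\tau}.$$

The function $G$ is concave and vanishes at $0$ and $1$. Consequently,

$$\frac1q\sum_{0<c<q}G(\tau_c)\ge\int_0^1G-\frac{\max G}q\ge\Big(1-\frac2q\Big)\int_0^1G .$$

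The logarithmic mean $\int_0^1g_0^{1-\tau}g_q^\tau\,d\tau$ is at most $\frac16(g_0+g_q)+\frac23\sqrt{g_0g_q}$ (Carlson, 1972). Indeed, this inequality says that $(\sinh z)/z\le(2+\cosh z)/3$, which holds term by term. Thus $\int_0^1G\ge\Delta^2/3$, and Equation 5 follows.

Now return to the original $g$, and choose $l$ with $V_l\le V$. Let $\alpha$ and $\alpha'$ be the means of $g$ on $\{c<l\}$ and $\{c\ge l\}$. Then $\mathrm{Ent}(g)-V_l$ is the value of $\mathrm{Ent}$ for the pair $(\alpha,\alpha')$ with weights $(a_l,1-a_l)$.

With equal weights, this value is at most $\frac12(\sqrt\alpha-\sqrt{\alpha'})^2$, by the two-point logarithmic Sobolev inequality (Gross, 1975). By the infimum in Equation 4, the actual weights cost a factor of $1+O(s)$. Furthermore, $\pi_0(\sqrt{g_0}-\sqrt\alpha)^2\le V_l$, and likewise for $g_q$ and $\alpha'$. With Equation 5, we obtain

$$\mathrm{Ent}(g)\le V+\big(\tfrac12+O(s)\big)\big(\Delta+O(\sqrt V)\big)^2\le\frac{3V}{4s}\big(1+O(s^{1/3})\big).\qquad∎$$

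We now prove part (b) of Theorem 1. Write $T=2^me^{\gamma m}$, where $\gamma\le s^2$. Call $\sigma$ *good* if it is typical and all its local partitions have entropy at most $\ln2+3s^2$. By Lemma 3 and a union bound over the $2T$ local partitions, $\sigma$ is good with probability at least $1-2^{-m}-2e^{-s^2m}\ge\frac12$.

**A path through the middle of the tree.** Consider the tree of a good explanation, without regard to the direction of its edges. In any distribution of entropy $H$, the largest probability is at least $e^{-H}$. Hence the largest cell at a centroid holds a fraction between $\frac12e^{-3s^2}$ and $\frac12$ of the findings. This cell is a branch, because the node itself holds at most two findings. The edge to that branch divides the findings into fractions $\frac12\pm O(s^2)$.

We walk away from this edge in both directions, always entering the branch ahead that holds the most findings. Suppose that we reach a node with a fraction $\beta\le\frac12+s$ behind us. Its local entropy is

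$$h(\beta)+(1-\beta)H',$$

where $h$ is the binary entropy and $H'$ is the entropy of the partition of the remaining findings. Since $h(\beta)=\ln2-O(s^2)$, goodness gives $H'=O(s^2)$. One cell, necessarily a branch, therefore holds all but an $O(s^2)$ fraction of the remaining findings. Thus the walk can continue, and $\beta$ increases by $O(s^2)$. As the tree is finite, $\beta$ eventually exceeds $\frac12+s$.

Joining the two walks gives a path. The fraction of findings to the left of its edges rises from below $\frac12-s$ to above $\frac12+s$, in steps of $O(s^2)$. Let $e_l$ be the first edge at which this fraction reaches $\frac12-s+2sl/q$, and let $B_l$ be the set of findings to its left. The fractions $a_l=|B_l|/m$ satisfy Equation 3. We encode these nested sets by a vector $\xi\in\{0,\dots,q\}^m$, where $\xi_j<l$ exactly when $j\in B_l$.

**The effect of limited memory.** Let $T'<2T$ be the least power of two that is at least $T$. Repeatedly halving $\{1,\dots,T'\}$ produces the *dyadic intervals*. Let $J$ be the smallest dyadic interval that contains the labels of all nodes on the path from $e_1$ through $e_q$.

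There are only polynomially many possible tuples $(|J|,a_1,\dots,a_q)$. We fix the most likely tuple among good explanations. Let $\mathcal E$ be the event that $\sigma$ is good and has this tuple, so that $\Pr(\mathcal E)=e^{-o(m)}$. Write $T'/|J|=e^{\mu m}$. On $\mathcal E$, the interval $J$ has at most $e^{\mu m}$ possible values.

By the minimality of $J$, some edge on the path from $e_1$ through $e_q$ has one label in each half of $J$. The smaller label $t$ is live at the midpoint of $J$. Deleting this edge yields the partition into $S(t)$ and its complement, which has entropy $\ln2-O(s^2)$. There are at most $e^{\mu m}W$ possibilities for $t$. Lemma 3 gives

$$\Pr(\mathcal E)\le e^{\mu m}\,W\,e^{-m(\ln2-O(s^2))}.$$

Since $W\le2^me^{-sm}$, we conclude that

$$\mu\ge s-O(s^2). \tag{6}$$

**Reduction to a single finding.** We now condition on $\mathcal E$. The entries of $\xi$ then have fixed frequencies $\pi$, and Lemma 3 bounds the probability of each value of $\xi$. Also, $H(J)\le\mu m$. Hence

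$$H(\xi\mid J)\ge m\big(H(\pi)-\mu-O(s^3)\big). \tag{7}$$

Each $B_l$ is $S(t)$ or its complement for some $t\in J$. Therefore

$$H(B_l\mid J)\le\ln(2|J|)\le m\big(\ln2+\gamma-\mu+O(s^3)\big). \tag{8}$$

As is usual in converse proofs in information theory, we choose an independent uniform index $j$, and put

$$X=\xi_j,\qquad U=(j,\xi_1,\dots,\xi_{j-1},J).$$

The distribution of $X$ is $\pi$. By the chain rule, $H(X\mid U)=H(\xi\mid J)/m$. The earlier entries of $\xi$ determine which earlier findings lie in $B_l$, so the chain rule also gives $H(X_l\mid U)\le H(B_l\mid J)/m$.

Since $h(\frac12+z)=\ln2-2z^2-O(z^4)$, the average of the values $h(a_l)$ is $\ln2-\frac23s^2+O(s^{5/2})$. Equations 7 and 8 thus become

$$I(U;X)\le\mu+O(s^3),\qquad \frac1q\sum_lI(U;X_l)\ge\mu-\gamma-\tfrac23s^2-O(s^{5/2}).$$

Applying Lemma 4 and then Equation 6, we obtain

$$\gamma\ge\lambda\mu-\tfrac23s^2-O(s^{5/2})\ge\tfrac23s^2-O(s^{7/3}).$$

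This completes the proof of Theorem 1. ∎

The statement about fully connected networks in the introduction follows. Fix a small $s$, and suppose that $n/m\to\infty$. Setting parameters to zero produces the network of Section 4 on all but fewer than $b$ findings. We let one additional disease, with prior probability $1$, cause the leftover findings with certainty. These substitutions preserve reliability and do not increase time or memory. Thus, for large $m$, memory at most $2^me^{-2sm}$ forces time at least $2^me^{s^2m/2}$. Since $s$ can be arbitrarily small, time $2^{m+o(m)}$ forces memory $2^{m-o(m)}$.

## 6 Run-Time Performance of a Matching Algorithm

We now prove Theorem 2. Let the diseases act in numerical order, and let each present disease try the findings in numerical order. When all findings are caused, this process defines the order in which they were first caused. Let $Z_\omega$ be the probability that all are caused and that the order is $\omega$. Then $Z=\sum_\omega Z_\omega$.

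Let $\mathcal F$ be a collection of sets of findings that contains the empty set and the full set. It *supports* an order if it contains every initial segment of that order. To sum $Z_\omega$ over the supported orders, we keep arrays $A$ and $B$ indexed by $\mathcal F$. Initially, $A[\emptyset]=1$ and all other entries are zero. For each disease $i$, we perform three steps.

1. Set $B[S]=y_iA[S]$ for all $S$.
2. For $j=1,\dots,m$ and each $S\in\mathcal F$ that omits $j$, add $x_{ij}B[S]$ to $B[S\cup\{j\}]$ if that entry exists. In either case, multiply $B[S]$ by $1-x_{ij}$.
3. Set $A[S]=(1-y_i)A[S]+B[S]$ for all $S$.

The result is the entry of $A$ for the full set. The time is $O(nm|\mathcal F|)$, and the memory is $O(|\mathcal F|)$. When $\mathcal F$ contains every set, this is the dynamic program mentioned in the introduction.

Suppose that $\mathcal F$ supports a fraction $p$ of all orders. Take $N=\lceil3m^2/(\eta^2p)\rceil$ random relabelings of the findings. By the Chernoff bound, a fixed order is supported by $(1\pm\eta)pN$ of the relabeled collections, except with probability $2e^{-m^2}$. Since $2e^{-m^2}m!<1$, some choice works for all orders. We fix such a choice, add the $N$ results, and multiply by the constant $1/(pN)$. In exact arithmetic, the answer is $(1\pm\eta)Z$.

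We add the results along a balanced binary tree, using $O(\log N)$ further registers. For the collection below, $\log N=O(m)$. All operands are nonnegative, and each term passes through $O(nm)$ roundings. The error bound in Theorem 2 follows.

It remains to choose $\mathcal F$. We may assume that $m$ is even, by adding a finding that is caused with certainty. The slack in the estimates below absorbs the resulting constant factor. Give half of the findings the sign $+1$, and the rest the sign $-1$. Say that a set has *position* $(z,\beta)$ if its size is $(\frac12+z)m$ and its signs sum to $\beta m$. Define

$$\phi(w)=\ln2-h\Big(\frac{1+w}2\Big)=\sum_{i\ge1}\frac{w^{2i}}{2i(2i-1)}.$$

The entropy bound for binomial coefficients shows that at most $2^me^{-m\Phi(z,\beta)}$ sets have a given position, where

$$\Phi(z,\beta)=\tfrac12\big[\phi(2z+2\beta)+\phi(2z-2\beta)\big]\ge2z^2+2\beta^2+\tfrac43\beta^4. \tag{9}$$

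Let $\mathcal F$ consist of the sets with $\Phi\ge s+s^3$. Then

$$|\mathcal F|\le(m+1)^2\,2^me^{-(s+s^3)m},$$

which gives the required memory bound.

To estimate $p$, we exhibit a curve that the initial segments can follow. For small $w>0$, put

$$\kappa=\frac{w^2}2+\frac{w^4}{12},\qquad\theta=\frac{w^2}2+\frac{w^4}6.$$

Choose $w$ so that $\kappa-2\theta^2=s+2s^3$. Then $\theta=s+O(s^2)$ and $\phi(w)=s+2s^2+O(s^3)$. For $|z|\le\frac12$, define

$$\beta(z)=w\big(\tfrac12-\nu(z)\big),\qquad \nu(z)=\begin{cases}(\theta^2+z^2)/(2\theta),&|z|\le\theta,\\ |z|,&|z|\ge\theta.\end{cases}$$

In both cases, $4\theta\nu\le2\theta^2+2z^2$. Equation 9 and Bernoulli's inequality give

$$\Phi(z,\beta(z))\ge2z^2+\frac{w^2}2(1-4\nu)+\frac{w^4}{12}(1-8\nu)=2z^2+\kappa-4\theta\nu\ge s+2s^3.$$

Thus every set whose position is sufficiently close to this curve belongs to $\mathcal F$.

Divide an order into a large constant number of nearly equal blocks. Require the running sum of signs to be within $1$ of $m\beta(z)$ at each block boundary. By the uniform continuity of $\Phi$, every such order is supported, provided that the number of blocks is large enough in terms of $s$.

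By Stirling's formula in each block and the convexity of $\phi$, at least $2^m\exp(-m\int\phi(\beta')\,dz-o(m))$ balanced sign sequences meet the requirement. The signs of a random order are uniformly distributed over the balanced sequences, of which there are at most $2^m$. Hence

$$p\ge\exp\Big(-m\int_{-1/2}^{1/2}\phi(\beta'(z))\,dz-o(m)\Big).$$

Since $\phi(\tau w)\le\tau^2\phi(w)$ for $|\tau|\le1$, the integral is at most

$$\big(1-\tfrac43\theta\big)\phi(w)=s+\tfrac23s^2+O(s^3).$$

The total time is therefore

$$O(Nnm|\mathcal F|)\le n\,2^m\exp\big((\tfrac23s^2+O(s^3))m\big).\qquad∎$$

Negative findings require only one change: in step 1, we multiply $y_i$ by the probability that disease $i$, when present, causes none of them.

## 7 Weaknesses of the Result

The lower bound excludes division, comparisons, and access to the bits of a number. It applies to the computation of $Z$, which is the step at which quickscore fails. It does not cover a method that obtains a posterior probability without approximating $Z$.

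Reliability also asks that one precision serve for all parameter values, under arbitrary bounded rounding errors. If the precision may depend on the case, then $O(m+\log n+\log(1/Z))$ bits make quickscore accurate. Theorem 1 concerns repairs to the formula, and leaves that remedy available.

The hard networks have very large constant degrees, so the theorem gives no numerical estimate for a particular medical network. The two theorems match only as $s\to0$. Finally, the matching algorithm has a prescribed error $\eta$ even in exact arithmetic. I have not determined whether reliable programs that compute $Z$ exactly in the absence of rounding attain the same constant.

## 8 Conclusion

Among division-free straight-line programs, quickscore's instability cannot be removed while keeping both its speed and its small memory. In the worst case, a reliable program of the same speed must store almost as many numbers, on the exponential scale, as quickscore has terms. The first savings in memory are nevertheless inexpensive. Lowering the base of the memory by a small $\varepsilon$ raises the base of the time by $\varepsilon^2/3$, to leading order, and no reliable program does better.
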